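# Order-Optimal Bounds on the Network-Wide Reversal of Performance Indices in Distributed Filtering under Mismatched Noise Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single sensor, the error covariance of a mistuned Kalman filter dominates the standard performance index, which is the Riccati iterate computed from the actual noise covariances. Lyu, Wen, Shi, Duan and Duan extended this relation to consensus-on-measurement filtering under a sign condition. This paper determines how much of it survives without that condition, assuming doubly stochastic weights, a common correct prior and positive definite covariances. Let $n$ be the state dimension, $k$ the time step, $\chi\ge1$ the mismatch level, and $\kappa=1+\lceil\log_2\min\{n,k\}\rceil$. We prove that the standard index cannot exceed the error covariance, at all sensors and in all directions at once, by a factor larger than $\min\{2\chi\kappa,4\kappa^2\}$. A two-sensor construction with time-varying covariances attains this bound up to an absolute constant, for all $n$, $k$ and $\chi$. The worst-case reversal is therefore logarithmic under exact covariances and squared-logarithmic under arbitrary mismatch. In contrast, for constant covariances and under detectability at every sensor, no network-wide reversal occurs in steady state.

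## I. Introduction

In a sensor network without a fusion center, each sensor estimates the state from its own data and from messages sent by its neighbors. The consensus-on-measurement distributed filter (CMDF), studied by Olfati-Saber [2] and Battistelli et al. [3], averages the measurement information for $L$ rounds before each Kalman correction. For finite $L$, the matrix propagated by a sensor generally differs from its error covariance. Inaccurate noise covariances cause a further discrepancy.

Several works compare these matrices. For one sensor, Ge et al. [4] ordered the ideal, calculated and true errors under mismatch. For networks with exact covariances, Wang and Ren [5] observed that rescaling the averaged information by the network size can make a sensor overconfident. Qian et al. [6] showed that the steady-state discrepancy of CMDF decays exponentially in $L$. Yang et al. [7] traced it to an incorrect covariance of the fused measurement and modified the filter accordingly.

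The closest work is that of Lyu et al. [1], who treated both discrepancies together. They compared the standard index $\Sigma_{i,k}$, the nominal index $\Sigma^f_{i,k}$ and the estimation error covariance $\Sigma^t_{i,k}$ of sensor $i$. Their three-term orderings all rest on the relation

$$\Sigma^t_{i,k}\ge \Sigma_{i,k}. \tag{1}$$

For finite $L$, they obtain (1) when a consensus term $\Phi^{ts}$ is positive semidefinite [1, Theorems 2 and 7]. Their Example 1 violates (1) at one of three sensors. They nevertheless describe the relation as almost deterministic, and they use majorization to argue that $\Phi^{ts}$ tends to be nonnegative [1, Remarks 3 and 5].

This suggests that (1) should always hold somewhere in the network, at least up to a constant. A measurement that one sensor underweights is overweighted by another, so the standard indices should not all be pessimistic. Concavity of the information recursion, which underlies Jensen-type bounds in sensor scheduling [8], does not settle the question. It bounds the average local information from above, and a bound from below is needed here. To our knowledge, neither such a bound nor a reversal of (1) at every sensor has been reported.

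Under the standing assumptions of Section II, this paper makes three contributions.

1. For every network and fusion step, some sensor satisfies (1) in some direction up to the factor $\min\{2\chi\kappa,4\kappa^2\}$ (**Theorem 1**). The main tool is a reverse Jensen inequality for Riccati recursions (**Proposition 1**), derived from triangular truncation.

2. This factor is optimal up to an absolute constant, jointly in the dimension, the horizon and the mismatch level (**Theorem 2**). In particular, (1) can be reversed by an arbitrarily large factor at all sensors and in all directions, even without mismatch. The construction uses weakly coupled sensors and time-varying covariances.

3. For constant covariances and under detectability at every sensor, the steady-state factor is at most one. This follows from a dimension-free inequality for a cubic mean over the sensors (**Theorem 3**).

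Section II gives the preliminaries and Section III defines the indices. Sections IV and V treat finite time and steady state. Section VI presents a small numerical example, and Section VII concludes. The longer proofs are in the appendices.

*Notations:* $|v|$ is the Euclidean norm, $\|A\|$ the spectral norm and $\|A\|_F$ the Frobenius norm. We write $|v|_W^2=v^TWv$. The inequality $A\ge B$ means that $A-B$ is positive semidefinite. The operator $\mathrm{col}$ stacks its arguments vertically, and $[v]_t$ is the $t$-th entry of $v$.

## II. Preliminaries and Problem Statement

### A. Graph Theory

The sensors $1,\dots,N$ communicate over a strongly connected graph. Its weight matrix $\mathcal L$ is nonnegative and doubly stochastic, with positive diagonal. After $L$ fusion steps, sensor $i$ gives the measurement of sensor $j$ the weight $w_{ij}=N[\mathcal L^L]_{ij}$. For every $j$,

$$\frac1N\sum_{i=1}^N w_{ij}=1,\qquad \frac1N\sum_{i=1}^N w_{ij}^2\ge1. \tag{2}$$

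The inequality follows from Cauchy–Schwarz. It is the column version of the first bound in [1, Theorem 1].

### B. Some Useful Lemmas

Throughout, $\kappa=1+\lceil\log_2\min\{n,k\}\rceil$. The lower truncation of a block matrix sets all blocks above the diagonal to zero. The upper truncation is defined symmetrically.

**Lemma 1.** Let $Z$ have $r\times r$ blocks, with $r\le k$, and rank at most $n$. Then both truncations of $Z$ have norm at most $\kappa\|Z\|$.

This estimate is classical. See Kwapień and Pełczyński [9] for the dependence on size, and Matsaev's theorem [10] for the dependence on rank. Appendix A obtains the stated constant by the Rademacher–Menshov halving argument.

The next lemma gives a triangular matrix with unit diagonal that is nearly symmetric and nearly singular. It is built from the Hilbert matrix, the usual extremal example for Lemma 1.

**Lemma 2.** Let $q\ge4$ and $m\ge q^2+1$ be integers, and put $\varepsilon=2/\sum_{j=1}^q j^{-1}<1$. There are a lower triangular $M\in\mathbb R^{m\times m}$ with unit diagonal and a unit vector $b\in\mathbb R^m$ such that

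$$\|M-M^T\|\le\pi\varepsilon,\qquad |Mb|\le\varepsilon^2 .$$

Appendix B contains the proof.

### C. Problem Statement

The model is that of [1]:

$$x_{s+1}=Fx_s+\omega_s,\qquad y_{j,s}=H_jx_s+\nu_{j,s},\qquad x_s\in\mathbb R^n .$$

The initial state and all noises are Gaussian and mutually independent. The noises have mean zero and covariances $Q_s$ and $R_{j,s}$. The filter uses nominal covariances $Q^u_s$ and $R^u_{j,s}$ in their place. With $\Phi^f_{i,s}=\sum_jw_{ij}H_j^T(R^u_{j,s})^{-1}H_j$, CMDF at sensor $i$ is

$$
\begin{aligned}
\Sigma^f_{i,s}&=\big((F\Sigma^f_{i,s-1}F^T+Q^u_{s-1})^{-1}+\Phi^f_{i,s}\big)^{-1},\\
\hat x_{i,s}&=F\hat x_{i,s-1}+\Sigma^f_{i,s}\sum_jw_{ij}H_j^T(R^u_{j,s})^{-1}(y_{j,s}-H_jF\hat x_{i,s-1}).
\end{aligned}\tag{3}
$$

All quantities are posterior, so the subscript $s|s$ of [1] is shortened to $s$. The following assumption is in force throughout.

**Assumption 1.** All actual and nominal noise covariances are positive definite. Every sensor is initialized with the actual mean $\hat x_0$ and the actual covariance $\Sigma_0>0$ of $x_0$.

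The *mismatch level is at most $\chi$* if there are $0<\alpha\le1\le\beta$ with $\beta/\alpha\le\chi$ such that, for all $j$ and all steps up to the horizon $k$,

$$\alpha Q_s\le Q^u_s\le\beta Q_s,\qquad \alpha R_{j,s}\le R^u_{j,s}\le\beta R_{j,s}. \tag{4}$$

Thus $\chi=1$ means exact covariances, and $\chi=\infty$ imposes no restriction. The problem is to find the largest factor by which (1) can fail throughout the network, as a function of $n$, $k$ and $\chi$.

## III. Performance Evaluation Indices

### A. The Three Indices

For a sequence $\Psi=(\Psi_s)$ of positive semidefinite matrices, define

$$P_0[\Psi]=\Sigma_0,\qquad P_s[\Psi]=\big((FP_{s-1}[\Psi]F^T+Q_{s-1})^{-1}+\Psi_s\big)^{-1}. \tag{5}$$

Put $S_{j,s}=H_j^TR_{j,s}^{-1}H_j$ and

$$\Phi_{i,s}=\sum_jw_{ij}S_{j,s},\qquad \Phi^{\rm sq}_{i,s}=\sum_jw_{ij}^2S_{j,s},\qquad \Phi^c_s=\sum_jS_{j,s}.$$

The *standard index* is $\Sigma_{i,k}=P_k[\Phi_i]$, and the *nominal index* is $\Sigma^f_{i,k}$. The *estimation error covariance* $\Sigma^t_{i,k}$ is the covariance of $x_k-\hat x_{i,k}$. It obeys

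$$\Sigma^t_{i,s}=G_{i,s}(F\Sigma^t_{i,s-1}F^T+Q_{s-1})G_{i,s}^T+\Sigma^f_{i,s}\Phi^t_{i,s}\Sigma^f_{i,s}, \tag{6}$$

where

$$G_{i,s}=I-\Sigma^f_{i,s}\Phi^f_{i,s},\qquad \Phi^t_{i,s}=\sum_jw_{ij}^2H_j^T(R^u_{j,s})^{-1}R_{j,s}(R^u_{j,s})^{-1}H_j .$$

The centralized Kalman filter has error covariance $\Sigma^c_k=P_k[\Phi^c]$. Its optimality gives

$$\Sigma^t_{i,k}\ge\Sigma^c_k. \tag{7}$$

### B. Least-Squares Form

For a trajectory $\mathbf x=\mathrm{col}(x_0,\dots,x_k)$, let $C\mathbf x=x_k$. Define the symmetric matrix $J[W,\Psi]$ by

$$\mathbf x^TJ[W,\Psi]\mathbf x=|x_0|^2_{\Sigma_0^{-1}}+\sum_{s=1}^k\Big(|x_s-Fx_{s-1}|^2_{W_{s-1}}+|x_s|^2_{\Psi_s}\Big).$$

The classical equivalence of Kalman filtering and least squares [11] gives $P_k[\Psi]=CJ[Q^{-1},\Psi]^{-1}C^T$. Equivalently,

$$v^TP_k[\Psi]^{-1}v=\min_{C\mathbf x=v}\mathbf x^TJ[Q^{-1},\Psi]\mathbf x . \tag{8}$$

By the same equivalence, $\hat x_{i,k}$ is the endpoint of the trajectory that minimizes

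$$|x_0-\hat x_0|^2_{\Sigma_0^{-1}}+\sum_{s=1}^k\Big(|x_s-Fx_{s-1}|^2_{(Q^u_{s-1})^{-1}}+\sum_jw_{ij}|y_{j,s}-H_jx_s|^2_{(R^u_{j,s})^{-1}}\Big).$$

Put $J^f=J[(Q^u)^{-1},\Phi^f_i]$ and $J^t=J[(Q^u)^{-1}Q(Q^u)^{-1},\Phi^t_i]$. The normal equations express the trajectory error as $(J^f)^{-1}$ times a weighted sum of independent noises, and this sum has covariance $J^t$. Hence

$$\Sigma^f_{i,k}=C(J^f)^{-1}C^T,\qquad \Sigma^t_{i,k}=C(J^f)^{-1}J^t(J^f)^{-1}C^T. \tag{9}$$

When $F=I$ and $Q_s^u=Q_s$ is only semidefinite, these facts remain valid with each increment restricted to the range of its covariance, and with the inverse taken on that range.

### C. The Reversal Factor

At a single sensor, (1) can fail by any factor after one step, as Section VI illustrates. The quantity of interest is therefore the *reversal factor*

$$\lambda_k=\max\{\lambda:\ \Sigma_{i,k}\ge\lambda\,\Sigma^t_{i,k}\ \text{for all } i\}.$$

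If $\lambda_k>1$, then (1) is strictly reversed at every sensor and in every direction. A bound $\lambda_k\le K$ says that $v^T\Sigma^t_{i,k}v\ge K^{-1}v^T\Sigma_{i,k}v$ for some sensor $i$ and some $v\ne0$.

After one step, (2) gives $\frac1N\sum_i\Sigma_{i,1}^{-1}=(\Sigma^c_1)^{-1}$. Together with (7), this implies $\lambda_1\le1$. A network-wide reversal thus needs at least two steps.

## IV. Relation Between the Standard Index and the Estimation Error Covariance

### A. A Bound for All Networks

The first result limits how much a Riccati recursion can gain from averaged information.

**Proposition 1.** Let $\Psi_0,\Psi_1,\dots,\Psi_N$ be sequences of positive semidefinite $n\times n$ matrices with $\Psi_{0,s}\le\frac1N\sum_{i=1}^N\Psi_{i,s}$ for every $s$. If

$$P_k[\Psi_i]\ge\lambda P_k[\Psi_0]\qquad\text{for } i=1,\dots,N,$$

then $\lambda\le4\kappa^2$.

Appendix C contains the proof. The second result shows that a reversal becomes stronger when the consensus weights are squared, provided that the mismatch is small.

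**Proposition 2.** Suppose that the mismatch level is at most $\chi<\infty$. If $\Sigma_{i,k}\ge\lambda\Sigma^t_{i,k}$ with $\lambda>0$, then

$$P_k[\Phi^{\rm sq}_i]\ge(\lambda/\chi)^2\,\Sigma^c_k .$$

Appendix D contains the proof.

**Theorem 1.** Under Assumption 1, if the mismatch level is at most $\chi\in[1,\infty]$, then

$$\lambda_k\le\min\{2\chi\kappa,\ 4\kappa^2\}.$$

*Proof.* By (7), $P_k[\Phi_i]\ge\lambda_kP_k[\Phi^c]$ for all $i$. By the equality in (2), the $\Phi_i$ average to $\Phi^c$. Proposition 1 gives $\lambda_k\le4\kappa^2$.

By the inequality in (2), the average of the $\Phi^{\rm sq}_i$ dominates $\Phi^c$. For finite $\chi$, Propositions 2 and 1 then give $(\lambda_k/\chi)^2\le4\kappa^2$. $\square$

**Remark 1.** No observability, stability or conditioning assumption is used, and the bound is independent of $N$ and $L$. The estimate $4\kappa^2$ uses the filter only through (7). It therefore remains true if $\Sigma^t_{i,k}$ is replaced by the mean-square error matrix of any estimator based on the measurements up to time $k$.

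### B. A Matching Construction

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For all integers $n,k,L\ge1$, every even $N$ and every $\chi\in[1,\infty]$, there are a symmetric weight matrix and a system with time-varying covariances, satisfying Assumption 1, for which

$$\lambda_k\ge c\,\kappa\min\{\chi,\kappa\}.$$

The system has $F=H_j=I$, $Q^u_s=Q_s$ and $\chi^{-1}R_{j,s}\le R^u_{j,s}\le R_{j,s}$. One may take $c=10^{-7}$.

Appendix E contains the proof. The two theorems together determine the order of the worst case.

**Corollary 1.** Let $\Lambda(n,k,\chi)$ be the supremum of $\lambda_k$ over all networks, fusion steps and $n$-dimensional systems of Section II with mismatch level at most $\chi$. Then

$$c\,\kappa\min\{\chi,\kappa\}\le\Lambda(n,k,\chi)\le4\kappa\min\{\chi,\kappa\}.$$

**Remark 2.** The worst case has order $\kappa$ without mismatch. It grows linearly with the mismatch level until $\chi$ reaches order $\kappa$, and it then saturates at order $\kappa^2$. Consequently, the sign condition in [1, Theorem 7] cannot be exchanged for a universal constant in (1), even if the sensor and the direction may be chosen freely. This does not conflict with the limits $L\to\infty$ in [1] and [6], since the weights in Theorem 2 depend on $L$.

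**Remark 3.** The construction has two phases. In the first, a scalar coordinate of the state is refreshed at every step and masks the measurements, as in a one-time pad. The two sensors jointly learn the other coordinates, although neither learns them alone. In the second phase, those coordinates mask the scalar in turn, while process noise enters them one at a time. Lemma 2 ensures that each sensor's own data then reveal little about any part of the final state. The standard index is large because it heavily discounts the other sensor. The estimate still has to use that sensor's data, so its actual error remains small.

## V. Steady-State Analysis

In this section all actual and nominal covariances are constant.

**Assumption 2.** The pair $(F,\Phi_i^{1/2})$ is detectable for every sensor $i$.

Under Assumptions 1 and 2, the matrices $\Sigma_{i,k}$ and $\Sigma^c_k$ converge to positive definite fixed points $\Sigma_i$ and $\Sigma^c$ of (5) [11]. Also, $\Sigma^t_{i,k}$ converges to a limit $\Sigma^t_i$ [1, Theorem 8]. Define

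$$\theta_i=\max_{v\ne0}\frac{v^T\Sigma^t_iv}{v^T\Sigma_iv}.$$

**Theorem 3.** For constant covariances, under Assumptions 1 and 2 and with arbitrary mismatch,

$$\frac1N\sum_{i=1}^N\theta_i^3\ge1 .$$

In particular, $\lim_{k\to\infty}\lambda_k=1/\max_i\theta_i\le1$.

Appendix F contains the proof.

**Remark 4.** Equality holds under exact consensus and exact covariances. Theorem 3 gives a precise form to the tendency described in [1]: in steady state, some sensor satisfies (1) in some direction, with no sign condition and no loss of a constant.

## VI. Numerical Example

Large reversal factors require large systems, by Theorem 1. A strict network-wide reversal, however, already occurs for $n=1$ and $k=2$ with exact covariances.

Take a path of four sensors with weight $1/3$ on each edge, and let $L=3$. Then

$$(w_{i1})_{i=1}^4=\tfrac4{27}(13,9,4,1),\qquad (w_{i3})_{i=1}^4=\tfrac4{27}(4,6,8,9).$$

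Set $F=H_j=1$, $Q_0=Q_1=100$, $R_{1,1}=1$ and $R_{3,2}=10^4/3$. Let $\Sigma_0$ and all other measurement variances tend to infinity. In the limit, $\Sigma_{i,1}=1/w_{i1}$ and $\Sigma^t_{i,1}=1$, so a small weight produces a large reversal at one sensor. At the second step, (5) and (6) give

$$\frac{\Sigma^t_{i,2}-\Sigma_{i,2}}{\Sigma_{i,2}^2}=\frac{1-1/w_{i1}}{(100+1/w_{i1})^2}+\frac{3w_{i3}(w_{i3}-1)}{10^4}.$$

| Sensor $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $10^4\times$ right-hand side | $-0.248$ | $-0.050$ | $-0.006$ | $-3.712$ |

All four values are negative. By continuity, $\lambda_2>1$ for sufficiently large finite variances.

## VII. Conclusion

For CMDF with a common correct prior, the worst-case network-wide reversal of the standard index and the error covariance has order $\kappa\min\{\chi,\kappa\}$, where $\kappa$ is logarithmic in the smaller of the dimension and the horizon. For constant covariances and under detectability, no such reversal remains in steady state. Two questions are left open. The absolute constants in Corollary 1 are far apart and have not been optimized. The construction also varies the covariances in time, so the worst transient of a time-invariant system may be smaller.

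## Appendix A: Proof of Lemma 1

By transposition and scaling, it suffices to treat the lower truncation $\mathcal TZ$ with $\|Z\|\le1$. We prove by induction on $j\ge0$ that $\|\mathcal TZ\|\le j+1$ whenever $r\le2^j$ or $\|Z\|_F^2\le2^j$.

For $j=0$, either $\mathcal TZ=Z$ or $\|\mathcal TZ\|\le\|Z\|_F\le1$.

For $j\ge1$, choose an index $p$ as follows. If $r\le2^j$, take a middle index. Otherwise, take the first index at which the cumulative squared Frobenius norm of the block rows reaches half of its total. The principal submatrices $Z_-$ and $Z_+$ on the indices below and above $p$ then satisfy the hypothesis for $j-1$.

The lower triangle of $Z$ consists of the rectangle of blocks $(s,t)$ with $s\ge p\ge t$, together with the lower triangles of $Z_-$ and $Z_+$. The rectangle has norm at most one, and the two triangles share no rows or columns. Therefore

$$\|\mathcal TZ\|\le1+\max\{\|\mathcal TZ_-\|,\|\mathcal TZ_+\|\}\le j+1.$$

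Since $r\le k$ and $\|Z\|_F^2\le n$, we may take $j=\kappa-1$. $\square$

## Appendix B: Proof of Lemma 2

Let $X_{st}=\varepsilon/(s-t)$ for $s>t$, let $X_{st}=0$ otherwise, and put $M=I-X$. Hilbert's inequality [12] states that every finite matrix with entries $1/(s-t)$ off the diagonal and zeros on it has norm at most $\pi$. Hence $\|M-M^T\|\le\pi\varepsilon$.

Let $u$ be the indicator vector of the first $q^2+1$ coordinates. Entry $q^2+1$ of $X^qu$ is a sum of nonnegative terms over decreasing paths of $q$ steps. Keeping only the paths whose steps all lie in $\{1,\dots,q\}$ gives

$$[X^qu]_{q^2+1}\ge\Big(\varepsilon\sum_{j=1}^qj^{-1}\Big)^q=2^q .$$

Every term of $M^{-1}=\sum_{j\ge0}X^j$ is entrywise nonnegative, so $|M^{-1}u|\ge2^q$. For $b=M^{-1}u/|M^{-1}u|$,

$$|Mb|\le(q+1)2^{-q}\le2/q\le\varepsilon^2 .$$

The last two steps use $q(q+1)\le2^{q+1}$ and $(\sum_{j\le q}j^{-1})^2\le q\sum_{j\le q}j^{-2}\le2q$. $\square$

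## Appendix C: Proof of Proposition 1

Suppose that $\lambda>4\kappa^2$. The matrices $P_k[\Psi_i]$ are positive definite and continuous in $F$. After a small perturbation, we may assume that $F$ is invertible and that $P_k[\Psi_i]\ge4\kappa^2P_k[\Psi_0]$ for all $i\ge1$.

The change of variables $x_s\mapsto P_k[\Psi_0]^{-1/2}F^{k-s}x_s$ acts on the data by congruence and preserves the hypotheses. We may therefore assume that

$$F=I,\qquad P_k[\Psi_0]=I,\qquad P_k[\Psi_i]\ge4\kappa^2I\quad(i\ge1). \tag{10}$$

Put $A_{i,s}=\Psi_{i,s}^{1/2}$, $B_1=(\Sigma_0+Q_0)^{1/2}$, and $B_t=Q_{t-1}^{1/2}$ for $t\ge2$. After $x_0$ is eliminated, (8) reads

$$v^TP_k[\Psi_i]^{-1}v=\min\Big\{\sum_{t=1}^k|u_t|^2+\sum_{s=1}^k|A_{i,s}x_s|^2:\ x_s=\sum_{t\le s}B_tu_t,\ x_k=v\Big\}. \tag{11}$$

Define $A_i^\tau=\mathrm{col}(A_{i,\tau},\dots,A_{i,k})$ and $B^\tau=[B_\tau,\dots,B_k]$, with $B^{k+1}=0$. We bound these matrices alternately, moving backward in time.

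*Step 1: if $\|B^{\tau+1}\|^2\le2$, then $\|A_i^\tau\|^2\le1/(2\kappa^2)$ for every $i\ge1$.*

Let $a=\|A_i^\tau\|^2$, and choose a unit vector $v$ with $|A_i^\tau v|^2=a$. Every trajectory in (11) satisfies $x_s=v-\sum_{t>s}B_tu_t$. Thus

$$\mathrm{col}(A_{i,s}x_s)_{s\ge\tau}=A_i^\tau v-Tu,\qquad u=\mathrm{col}(u_{\tau+1},\dots,u_k),$$

where $T$ has blocks $A_{i,s}B_t$ for $t>s$ and zero blocks elsewhere. Apart from a zero last block row, $T$ is the upper truncation of $\mathrm{col}(A_{i,\tau},\dots,A_{i,k-1})B^{\tau+1}$. This product has rank at most $n$, so Lemma 1 gives $\|T\|^2\le2\kappa^2a$. For $\tau=k$, the term $Tu$ is absent.

Dropping the remaining nonnegative terms in (11) and using (10), we obtain

$$\frac1{4\kappa^2}\ge\min_u\big(|u|^2+|A_i^\tau v-Tu|^2\big)=|A_i^\tau v|^2_{(I+TT^T)^{-1}}\ge\frac a{1+2\kappa^2a}.$$

Hence $a\le1/(2\kappa^2)$.

*Step 2: if $\|A_i^\tau\|^2\le1/(2\kappa^2)$ for every $i\ge1$, then $\|B^\tau\|^2\le2$.*

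The averaging hypothesis gives

$$\|A_0^\tau\|^2=\Big\|\sum_{s\ge\tau}\Psi_{0,s}\Big\|\le\frac1N\sum_{i=1}^N\|A_i^\tau\|^2\le\frac1{2\kappa^2}.$$

Choose a unit vector $u=\mathrm{col}(u_\tau,\dots,u_k)$ with $|B^\tau u|=\|B^\tau\|$. Set $u_t=0$ for $t<\tau$ and $v=B^\tau u$. Let $T'$ be the lower truncation of $A_0^\tau B^\tau$. Inserting this trajectory in (11) with $i=0$, and using Lemma 1, gives

$$\|B^\tau\|^2=|v|^2\le1+|T'u|^2\le1+\tfrac12\|B^\tau\|^2 .$$

This proves Step 2.

Applying the two steps for $\tau=k,k-1,\dots,1$ yields $\|B^1\|^2\le2$. A correction never increases the Riccati iterate, so $P_k[\Psi_i]\le\sum_tB_tB_t^T\le2I$. This contradicts (10). $\square$

## Appendix D: Proof of Proposition 2

Take $\alpha,\beta$ as in (4), and put $Y=(\Sigma^f_{i,k})^{-1}$. Since $J^f\le\alpha^{-1}J[Q^{-1},\Phi_i]$,

$$\Sigma_{i,k}\le\alpha^{-1}\Sigma^f_{i,k}. \tag{12}$$

Moreover,

$$(Q^u_s)^{-1}Q_s(Q^u_s)^{-1}\ge\beta^{-1}(Q^u_s)^{-1}\ge\beta^{-2}Q_s^{-1},$$

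and the same holds for the measurement covariances. As $\beta\ge1$, it follows that $J^t\ge\beta^{-2}J[Q^{-1},\Phi_i^{\rm sq}]$.

The matrix $Z=(J^f)^{-1}C^TY$ satisfies $CZ=I$. Hence $Zv$ is a trajectory ending at $v$, for every $v$. By (9) and (8),

$$Y\Sigma^t_{i,k}Y=Z^TJ^tZ\ge\beta^{-2}P_k[\Phi^{\rm sq}_i]^{-1}.$$

On the other hand, the hypothesis and two uses of (12) give

$$Y\Sigma^t_{i,k}Y\le\frac1\lambda Y\Sigma_{i,k}Y\le\frac1{\lambda\alpha}Y\le\frac1{\lambda\alpha^2}\Sigma_{i,k}^{-1}.$$

Combining these bounds and inverting gives $P_k[\Phi^{\rm sq}_i]\ge\lambda\chi^{-2}\Sigma_{i,k}$. Finally, $\Sigma_{i,k}\ge\lambda\Sigma^t_{i,k}\ge\lambda\Sigma^c_k$ by (7). $\square$

## Appendix E: Proof of Theorem 2

Take $q,m,\varepsilon,M,b$ from Lemma 2. Define

$$\chi_0=\min\{\chi,1/\varepsilon\},\qquad \eta=\varepsilon/\chi_0,\qquad w=2-\eta .$$

Then $\varepsilon^2\le\eta<1<w<2$. Steps 1–5 construct a two-sensor system of dimension $m+1$ such that, at a prescribed time $k\ge2m$,

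$$\lambda_k\ge\frac1{4\cdot10^4\,\eta}. \tag{13}$$

### Step 1: The model

Let

$$\mathcal L=\frac12\begin{pmatrix}1+\varrho&1-\varrho\\1-\varrho&1+\varrho\end{pmatrix},\qquad\varrho=(1-\eta)^{1/L}.$$

Then $w_{11}=w_{22}=w$ and $w_{12}=w_{21}=\eta$.

We first allow singular process noise and time-varying scalar measurements. Step 5 removes both features. Write $x_s=(h_s,e_s)\in\mathbb R^m\times\mathbb R$, and take $F=I$ and $\Sigma_0=I/\gamma$ with $\gamma>0$. The process noise, whose covariance is known exactly, has only the following components.

- At each step $s=2,\dots,m+1$, the scalar coordinate receives an increment of variance $1/\gamma$.
- At step $s=m+t$, for $1\le t\le m$, coordinate $t$ of $h$ receives an increment $\xi_t$ of variance one.

Put $A=M^{-1}-M^{-T}$. The measurement noises have variance one. Sensor 1 uses the plus sign below, and sensor 2 the minus sign.

| Steps | Measured signal | Nominal variance |
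|---|---|---|
| $1\le s\le m$ | $[M^{-T}h_s]_s\pm e_s$ | $1/\chi_0$ |
| $s=m+t$, $1\le t\le m$ | $[Ah_s]_t\pm[b]_t\,e_s$ | $1$ |

After step $2m$, there is no process noise and the measured signal is zero.

### Step 2: Reduction of the least-squares problem

Put $e=e_{m+1}$ and $\xi=\mathrm{col}(\xi_1,\dots,\xi_m)$. Define

$$g=M^{-T}h_0,\qquad p=M^{-1}(h_0+\xi),\qquad d=p-g+eb .$$

The final state is $(Mp,e)$. Since $\lambda_k$ is invariant under a change of coordinates, we express the final covariances in the coordinates $(p,e)$. The map $(h_0,\xi,e)\mapsto(d,g,e)$ is invertible, and

$$\xi=Mp-M^Tg=Md+(M-M^T)g-e\,Mb. \tag{14}$$

At step $m+t$, only $\xi_1,\dots,\xi_t$ have entered the state. The lower triangular part of $A$ is $M^{-1}-I$, because $M$ has unit diagonal. Therefore

$$\mathrm{col}\big([Ah_{m+t}]_t\big)_{t=1}^m=Ah_0+(M^{-1}-I)\xi=p-g-\xi .$$

The signal vectors of the two sensors in the second phase are thus

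$$r_1=d-\xi,\qquad r_2=d-\xi-2eb. \tag{15}$$

Consider the least-squares problems of Section III-B in the unknowns $h_0,e_1,\dots,e_{m+1},\xi$. The prior and the increments of the scalar coordinate contribute $O(\gamma)$ to each matrix $J$. Without these terms the matrices remain positive definite. Indeed, $\xi$ is penalized directly, the first phase determines $h_0,e_1,\dots,e_m$, and $r_1-r_2=2eb$ determines $e$. By (8) and (9), the indices converge as $\gamma\to0$ to those of the problem without these terms. Steps 3 and 4 concern this limit.

Changing the sign of the scalar coordinate exchanges the sensors, so it suffices to treat sensor 1. For $s\le m$, the unknown $e_s$ now occurs at one step only. It is eliminated by the identity

$$\min_{e_s}\Big(w([g]_s+e_s-y_{1,s})^2+\eta([g]_s-e_s-y_{2,s})^2\Big)=2w\eta\Big([g]_s-\frac{y_{1,s}+y_{2,s}}2\Big)^2. \tag{16}$$

The first phase is therefore equivalent to a measurement of $g$ with actual noise covariance $I/2$. Its weight is $2w\eta$ in the standard problem and $2w\eta\chi_0=2w\varepsilon$ in the nominal problem.

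### Step 3: The standard index is large

Fix $v=\mathrm{col}(p,e)$. By (8) and (16),

$$v^T\Sigma_{1,k}^{-1}v=\min_g\big(|\xi|^2+w|r_1|^2+\eta|r_2|^2+2w\eta|g|^2\big).$$

Choose $g=p+eb$. Then $d=0$ and $|g|^2\le2|v|^2$. By (14) and Lemma 2,

$$|\xi|^2\le(\pi\sqrt2+1)^2\varepsilon^2|v|^2\le30\eta|v|^2 .$$

By (15), $r_1=-\xi$ and $|r_2|^2\le2|\xi|^2+8e^2$. Since $1+w+2\eta\le4$,

$$v^T\Sigma_{1,k}^{-1}v\le4|\xi|^2+8\eta e^2+8\eta|v|^2\le136\,\eta|v|^2 .$$

Hence

$$\Sigma_{1,k}\ge\frac1{136\,\eta}I. \tag{17}$$

### Step 4: The actual error is bounded

In this step, $d,g,e,p,\xi,r_1,r_2$ denote the estimation errors of the corresponding quantities. By linearity, they satisfy (14) and (15), and $(d,g,e)$ minimizes

$$|\rho_0|^2+w|\rho_1|^2+\eta|\rho_2|^2+2w\varepsilon|\rho_3|^2, \tag{18}$$

where

$$\rho_0=\xi-z_0,\quad\rho_1=r_1-z_1,\quad\rho_2=r_2-z_2,\quad\rho_3=g-z_3 .$$

Here $-z_0$ is the vector of actual increments of $h$. The vectors $z_1,z_2$ are the measurement noises of the second phase, and $z_3$ is the averaged noise of the first phase. Thus $z=\mathrm{col}(z_0,z_1,z_2,z_3)$ has covariance at most $I$.

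At $(d,g,e)=0$, the value of (18) is at most $4|z|^2$. At the minimizer, therefore, $|\rho_0|,|\rho_1|\le2|z|$. By Cauchy–Schwarz, the vector $\zeta=\rho_0-w\rho_1-\eta\rho_2$ satisfies

$$|\zeta|\le\sqrt{1+w+\eta}\cdot2|z|=2\sqrt3\,|z|.$$

Differentiating (18) with respect to $g$ and $e$, with $d$ fixed, gives

$$(M-M^T)^T\zeta+2w\varepsilon\rho_3=0,\qquad (Mb)^T\zeta+2\eta\,b^T\rho_2=0 .$$

The small weights in these equations are offset by the two bounds of Lemma 2:

$$|\rho_3|\le\frac\pi2|\zeta|\le6|z|,\qquad |b^T\rho_2|\le\frac{\varepsilon^2}{2\eta}|\zeta|\le2|z| .$$

Consequently, $|\xi|$, $|r_1|$ and $|b^Tr_2|$ are each at most $3|z|$, and $|g|\le7|z|$. By (15) and the definition of $d$,

$$e=\tfrac12b^T(r_1-r_2),\qquad p=\xi+r_1+g-eb .$$

So $|e|\le3|z|$ and $|p|\le16|z|$. The linear map from $z$ to $\mathrm{col}(p,e)$ has squared norm at most $265$, and hence

$$\Sigma^t_{1,k}\le265\,I. \tag{19}$$

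### Step 5: Return to Assumption 1

We have $136\cdot265<4\cdot10^4$. By (17), (19) and symmetry, (13) holds strictly in the limit $\gamma\to0$. It therefore holds strictly for some $\gamma>0$, which we now fix.

Let $a_{j,s}^T$ be the measurement row of sensor $j$ at step $s$. For $\delta>0$, replace $Q_s=Q^u_s$ by $Q_s+\delta I$, and take

$$H_j=I,\qquad R_{j,s}=(a_{j,s}a_{j,s}^T+\delta I)^{-1}.$$

Set $R^u_{j,s}=R_{j,s}/\chi_0$ for $s\le m$, and $R^u_{j,s}=R_{j,s}$ afterward. This system satisfies Assumption 1 and has mismatch level at most $\chi$.

As $\delta\to0$, the matrices $\Phi_{i,s}$, $\Phi^f_{i,s}$ and $\Phi^t_{i,s}$ tend to those of Step 1. The covariance recursions (3), (5) and (6) are continuous at $\delta=0$, because $F=I$ and $\Sigma_0>0$ keep every inverted state covariance and information matrix positive definite. Thus (13) holds for small $\delta>0$.

### Step 6: Arbitrary dimension, horizon and even network size

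If $\min\{n,k\}<68$, then $\kappa\le8$. Exact consensus with exact covariances gives $\lambda_k=1$, which suffices.

Otherwise, let $q\ge4$ be the largest integer with $4q^2+4\le\min\{n,k\}$. Write $n$ as a sum of integers in $[q^2+2,\,2q^2+3]$. Each summand has the form $m+1$ with $m\ge q^2+1$ and $2m\le k$. The corresponding systems share the same $\eta$ and $\mathcal L$, so their direct sum has dimension $n$ and satisfies (13).

Maximality of $q$ gives $\min\{n,k\}\le(q+1)^3$. Since $\ln(q+1)\le2/\varepsilon$ and $\varepsilon<1$,

$$\kappa\le2+3\log_2(q+1)\le12/\varepsilon .$$

Therefore

$$\lambda_k\ge\frac{\min\{\chi,1/\varepsilon\}}{4\cdot10^4\,\varepsilon}\ge10^{-7}\kappa\min\{\chi,\kappa\}.$$

Finally, for $N=2N'$, replace each sensor by $N'$ independent copies whose actual and nominal noise covariances are multiplied by $N'$. Replace $\mathcal L$ by $\mathcal L\otimes(\mathbf 1\mathbf 1^T/N')$. This leaves $\Phi_i$, $\Phi^f_i$ and $\Phi^t_i$ unchanged at every copy, and so it leaves $\lambda_k$ unchanged. $\square$

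## Appendix F: Proof of Theorem 3

Choose coordinates in which $\Sigma^c=I$, and put $t_i=\|\Sigma_i^{-1}\|$. Then $\Sigma_i\ge I/t_i$, and (7) gives $\theta_i\ge t_i$. Write $\langle\cdot\rangle$ for the average over the sensors. It suffices to prove $\langle t^3\rangle\ge1$. This follows from convexity if $\bar t=\langle t\rangle\ge1$, so assume $\bar t<1$.

The fixed-point equation is

$$\Sigma_i^{-1}-\Phi_i=(F\Sigma_iF^T+Q)^{-1}. \tag{20}$$

In particular, $0\le\Phi_i<t_iI$. For $0\le Z<I$, let $f(Z)=-\log\det(I-Z)$. This function is convex and increasing, with $f(0)=0$. For $\Sigma>0$, define

$$\psi(\Sigma)=\log\frac{\det(F\Sigma F^T+Q)}{\det\Sigma}=\log\det Q+\log\det(\Sigma^{-1}+F^TQ^{-1}F).$$

The second expression shows that $\psi$ is decreasing. Taking determinants in (20) gives the familiar information-rate identity $f(\Phi_i^{1/2}\Sigma_i\Phi_i^{1/2})=\psi(\Sigma_i)$. For the centralized filter, it reads $\varphi:=f(\Phi^c)=\log\det(FF^T+Q)$.

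Let $\sigma=\mathrm{Tr}\big((FF^T+Q)^{-1}Q\big)>0$. Monotonicity, followed by concavity of $\log\det$, gives

$$0\le f(\Phi_i/t_i)\le\psi(\Sigma_i)\le\psi(I/t_i)=\log\det(FF^T+t_iQ)\le\varphi+\sigma(t_i-1). \tag{21}$$

Put $\mu=1-\min_it_i\in(0,1)$. At a sensor attaining the minimum, (21) gives $\varphi\ge\sigma\mu$.

Next, use $\langle\Phi\rangle=\Phi^c$ and Jensen's inequality with the weights $t_i/(N\bar t)$:

$$\langle t\,f(\Phi/t)\rangle\ge\bar t\,f(\Phi^c/\bar t)\ge f(\Phi^c)=\varphi .$$

The second inequality holds because $f$ is convex, $f(0)=0$ and $\bar t<1$. Multiplying (21) by $t_i$ and averaging therefore gives

$$\sigma\langle t(t-1)\rangle\ge\varphi(1-\bar t)\ge\sigma\mu(1-\bar t).$$

It follows that $\langle(t-1)^2\rangle\ge(1+\mu)(1-\bar t)$. Finally, $t^3-1=3(t-1)+(t+2)(t-1)^2$ and $t_i+2\ge3-\mu$. Hence

$$\langle t^3\rangle-1\ge(1-\bar t)\big((3-\mu)(1+\mu)-3\big)=(1-\bar t)\,\mu(2-\mu)>0. \qquad\square$$
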